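# The Sharp Concavity Threshold for Path-following Shrinkage Thresholding with Quadratic Loss and Bounded Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The theory of the accelerated path-following iterative shrinkage thresholding algorithm (APISTA) assumes that the concavity $\alpha$ of the regularizer is below the smallest sparse eigenvalue $\rho_-$ of the loss. It also assumes that the regularization parameter is at least eight times the sup-norm of the noise. We determine how far the first assumption can be relaxed under the second, for quadratic losses with unit diagonal and small stopping tolerances. For MCP the threshold is $\alpha=64\rho_-$.

Above the threshold, we construct a graph estimation problem with deterministic noise on which APISTA selects every irrelevant coordinate. Its sparsity and condition number are bounded independently of the dimension. Below the threshold, all iterates remain sparse and accurate, although the objective can have dense local minima once $\alpha>8\rho_-$. This guarantee needs sparse eigenvalues of an order linear in the condition number, where the existing theory needs a quadratic order, and the linear order is necessary. We also find the threshold for SCAD and for other noise levels.

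## 1 Introduction

Nonconvex regularizers such as SCAD (Fan and Li, 2001) and MCP (Zhang, 2010) reduce the bias of the Lasso, but they create local minima. Most guarantees for computable solutions therefore keep the concavity below a restricted eigenvalue of the loss, up to a fixed constant (Zhang, 2010; Wang et al., 2014; Loh and Wainwright, 2015; Zhao et al., 2018). Larger concavity has been treated for global minimizers and for methods initialized at the Lasso (Zhang and Zhang, 2012; Fan et al., 2014). Thresholding methods have also been analyzed under coherence conditions or conditions that involve the penalty (Jiao et al., 2017; She, 2016).

Zhao and Liu (2016) introduce APISTA, which follows the nonconvex regularization path from zero. For an $s^*$-sparse target $\theta^*$, a loss $\mathcal L$ and a final regularization parameter $\lambda_N$, they assume

$$\lambda_N\ge 8\|\nabla\mathcal L(\theta^*)\|_\infty, \tag{1.1}$$

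$$\alpha<\rho_-,\qquad \tilde s\ge(144\kappa^2+250\kappa)s^*,\qquad \kappa=\rho_+/(\rho_--\alpha), \tag{1.2}$$

where $\rho_\pm$ are sparse eigenvalues of order $s^*+2\tilde s$. Their experiments go well beyond (1.2). One uses $\alpha=0.95$ on a design whose population covariance has smallest eigenvalue $0.25$. This raises the question of how much concavity the algorithm can tolerate.

We answer it for quadratic losses with unit diagonal, small tolerances and a sufficiently large sparse eigenvalue order. For MCP under (1.1), the worst-case behavior is as follows.

| Concavity | Objective | APISTA |
|---|---|---|
| $\alpha<\rho_-$ | strongly convex on sparse supports | sparse and accurate, with a geometric rate |
| $\rho_-\le\alpha<64\rho_-$ | can have dense local minima if $\alpha>8\rho_-$ | sparse and accurate |
| $\alpha>64\rho_-$ | can have dense local minima | can select every irrelevant coordinate |

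More generally, the critical size of $\lambda_N$ for MCP with $\alpha>\rho_-$ is $\sqrt{\alpha/\rho_-}\,\|\nabla\mathcal L(\theta^*)\|_\infty$. At any fixed margin from the threshold, the required sparse eigenvalue order is $O(s^*\rho_+/\rho_-)$. It does not blow up as $\alpha$ approaches $\rho_-$.

The later analysis of Zhao et al. (2018) retains both $\alpha<\rho_-$ and a quadratic order. Linear orders are known for the Lasso homotopy (Xiao and Zhang, 2013), for the exact MC+ path at small concavity (Zhang, 2010), and for modified hard thresholding (Axiotis and Sviridenko, 2021; see also Lin et al., 2026). We know of no earlier sharp concavity threshold for a path-following method.

Our counterexample borrows from threshold saturation in spatially coupled systems (Kudekar et al., 2011; Yedla et al., 2014) and from fronts in bistable media (Fife and McLeod, 1977). In coding theory, coupling spreads a good solution from a small seed. Here it spreads a bad one. Our upper bound charges the growth of a rescaled objective to the true coefficients, one scale at a time. A related accounting by scales appears in the analysis of orthogonal matching pursuit by Zhang (2011).

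NOTATIONS: We write $\|v\|_p$ for the $\ell_p$ norm, $\|v\|_0$ for the number of nonzero entries, and $t_+=\max\{t,0\}$. Subvectors and principal submatrices are $v_{\mathcal T}$ and $A_{\mathcal T\mathcal T}$. The largest eigenvalue of $A$ is $\Lambda_{\max}(A)$, and its largest absolute entry is $\|A\|_{\max}$.

## 2 Background and Problem Setup

The target $\theta^*\in\mathbb R^d$ has support $\mathcal S$, with $1\le|\mathcal S|\le s^*$. The objective is

$$\mathcal F_\lambda(\theta)=\mathcal L(\theta)+\mathcal R_\lambda(\theta),\qquad \mathcal R_\lambda(\theta)=\sum_j r_\lambda(\theta_j).$$

### 2.1 Nonconvex Regularization Functions

The function $r_\lambda$ is even and vanishes at zero. For $t\ge0$ its right derivative is

$$\text{MCP }(\beta>1):\ \ r'_\lambda(t)=(\lambda-t/\beta)_+,\qquad \text{SCAD }(\beta>2):\ \ r'_\lambda(t)=\min\Big\{\lambda,\frac{(\beta\lambda-t)_+}{\beta-1}\Big\}.$$

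Put $(\alpha,\beta')=(1/\beta,\beta)$ for MCP and $(\alpha,\beta')=(1/(\beta-1),\beta+1)$ for SCAD. In both cases $\alpha<1$. The $\ell_1$ regularizer is MCP with $\beta=\infty$.

We use the following elementary facts.

- The function $r_\lambda$ is concave on $[0,\infty)$, subadditive, $\lambda$-Lipschitz and nondecreasing in $\lambda$.
- We have $r_\lambda(t)=\lambda^2r_1(t/\lambda)\ge\frac12\lambda\min\{\lambda,|t|\}$, and $r'_\lambda(t)\ge(\lambda-t/\beta)_+$ for $t\ge0$.
- For $|t|\ge\beta\lambda$, we have $r_\lambda(t)=\beta'\lambda^2/2$.
- The function $h_\lambda(t)=r_\lambda(t)-\lambda|t|$ is concave. Its derivative is $\alpha$-Lipschitz, is bounded by $\lambda$ in absolute value, and vanishes at zero.

**Definition 2.1** (Critical Noise Level). For $\mu>0$, let $\nu_*(\mu)=\min\{1,\sqrt{\beta'\mu}\}$.

**Lemma 2.1.** For all $t$, we have $\nu_*(\mu)\lambda|t|\le r_\lambda(t)+\mu t^2/2$.

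Appendix A contains the proof.

### 2.2 Quadratic Loss Function

Throughout the paper,

$$\mathcal L(\theta)=\tfrac12\theta^TA\theta-b^T\theta,\qquad A=A^T,\qquad A_{jj}=1.$$

The matrix $A$ may be indefinite. This form includes least squares with normalized columns. It also includes the sparse column inverse operator (SCIO) of Liu and Luo (2015), in which $A$ estimates a correlation matrix $\Sigma^*$, $b$ is a standard basis vector, and $\theta^*=(\Sigma^*)^{-1}b$. For transelliptical graphs, $A$ is the transformed Kendall's tau matrix.

We call $z=\nabla\mathcal L(\theta^*)$ the noise. The sparse eigenvalues $\rho_-(k)$ and $\rho_+(k)$ are the minimum and maximum of $v^TAv$ over $k$-sparse unit vectors. We measure errors by

$$\mathcal E_\lambda(v)=\tfrac12v^TAv+\mathcal R_\lambda(v).$$

## 3 Method

We recall the algorithms studied by Zhao and Liu (2016). Let $\widetilde{\mathcal L}_\lambda(\theta)=\mathcal L(\theta)+\sum_jh_\lambda(\theta_j)$.

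### 3.1 Path-following Scheme

Fix $\eta\in[0.9,1)$. Set $\lambda_0=\|b\|_\infty$, $\lambda_K=\eta^K\lambda_0$ and $\widehat\theta^{\{0\}}=0$. Stage $K=1,\dots,N$ uses $\lambda=\lambda_K$, starts from $\theta^{[0]}=\widehat\theta^{\{K-1\}}$, and alternates two steps.

**(I) Proximal gradient step.** The point $\theta^{[m+0.5]}$ minimizes

$$\mathcal Q_L(\theta;\theta^{[m]})=\widetilde{\mathcal L}_\lambda(\theta^{[m]})+\nabla\widetilde{\mathcal L}_\lambda(\theta^{[m]})^T(\theta-\theta^{[m]})+\tfrac L2\|\theta-\theta^{[m]}\|_2^2+\lambda\|\theta\|_1 .$$

It is obtained by soft thresholding $\theta^{[m]}-\nabla\widetilde{\mathcal L}_\lambda(\theta^{[m]})/L$ at level $\lambda/L$.

**(II) Coordinate descent subroutine.** Cyclic exact coordinate minimization of $\mathcal F_\lambda$ over the support of $\theta^{[m+0.5]}$ produces $\theta^{[m+1]}$.

APISTA begins with $L=1$. It doubles $L$ and repeats step (I) whenever $\mathcal F_\lambda(\theta^{[m+0.5]})>\mathcal Q_L(\theta^{[m+0.5]};\theta^{[m]})$. F-APISTA uses a fixed $L\ge\Lambda_{\max}(A)$, which always passes this test. PISTA is APISTA without step (II).

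### 3.2 Stopping Criteria

The subroutine stops when one sweep moves the iterate by at most $\delta_0\lambda$ in $\ell_2$ norm. Stage $K$ outputs the first point $\theta=\theta^{[m+0.5]}$ with

$$\omega_\lambda(\theta):=\min_{\xi\in\partial\|\theta\|_1}\|\nabla\widetilde{\mathcal L}_\lambda(\theta)+\lambda\xi\|_\infty\le\delta_K\lambda .$$

This output is $\widehat\theta^{\{K\}}$. All tolerances lie in $(0,1)$.

## 4 Theory

Fix an integer $\bar s$ and a margin $\gamma\in(0,1]$. Write $\rho_\pm=\rho_\pm(\bar s)$, $\kappa_0=\rho_+/\rho_-$ and $\nu_*=\nu_*(\rho_-)$. The first assumption replaces (1.2).

**Assumption 4.1.** $\rho_->0$ and $\bar s\ge2600\,\gamma^{-6}\kappa_0s^*$.

The second is a sparse version of the null consistency condition that Zhang and Zhang (2012) use for global minimizers.

**Assumption 4.2.** $|z^Tv|\le(1-\gamma)\mathcal E_{\lambda_N}(v)$ whenever $\|v\|_0\le\bar s$.

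By Lemma 2.1, Assumption 4.2 holds if

$$\|z\|_\infty\le(1-\gamma)\nu_*\lambda_N. \tag{4.1}$$

Under (1.1) we can therefore take $\gamma=1-1/(8\nu_*)$, provided $\nu_*>1/8$. This means $\alpha<64\rho_-$ for MCP and $(\beta+1)\rho_->1/64$ for SCAD.

**Assumption 4.3.** For $1\le K\le N$,

$$\delta_K\le\frac{\gamma\nu_*}{4\,[1+\log(\lambda_0/\lambda_N)]}.$$

For F-APISTA, we also require $\delta_0\le\gamma/(2\rho_+)$.

### 4.1 Computational Theory

Put $B=40s^*/(\gamma^4\rho_-)$. Let $\bar L=2\rho_+$ for APISTA and PISTA, and $\bar L=L$ for F-APISTA. We call $\theta$ *sparse* if $|\mathcal S\cup\operatorname{supp}(\theta)|\le\bar s/2$.

**Theorem 4.1** (Path-following without Restricted Convexity). Under Assumptions 4.1–4.3, each of the three algorithms has the following properties at every stage $K$.

1. Every iterate $\theta$ is sparse, and
$$\|\theta_{\mathcal S^c}\|_0\le1280\,\gamma^{-6}\kappa_0s^*,\qquad \mathcal E_{\lambda_K}(\theta-\theta^*)\le B\lambda_K^2 .$$
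2. Every call of the subroutine terminates. The stage ends after at most $1+72\bar LB/\delta_K^2$ accepted proximal gradient steps.
3. If also $\alpha<\rho_-$, there is a unique sparse $\bar\theta$ with $\omega_{\lambda_K}(\bar\theta)=0$. Each iteration multiplies $\mathcal F_{\lambda_K}(\theta^{[m]})-\mathcal F_{\lambda_K}(\bar\theta)$ by at most $1-(\rho_--\alpha)/\bar L$.

Appendix B contains the proof. Part 3 recovers the geometric rate of Zhao and Liu (2016) under a linear sparse eigenvalue order. For F-APISTA, the sparsity bound in part 1 does not depend on $L$.

### 4.2 Statistical Theory

Let the oracle estimator $\widehat\theta^{\,\mathrm o}$ minimize $\mathcal L$ over vectors supported on $\mathcal S$.

**Theorem 4.2** (Estimation and Oracle Approximation). Under Assumptions 4.1–4.3,

$$\|\widehat\theta^{\{N\}}-\theta^*\|_2\le\frac{9\sqrt{s^*}\lambda_N}{\gamma^2\rho_-},\qquad \|\widehat\theta^{\{N\}}-\theta^*\|_1\le\frac{40s^*\lambda_N}{\gamma^4\rho_-\nu_*}.$$

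Suppose in addition that

$$\min_{j\in\mathcal S}|\theta^*_j|\ge\Big(\beta+\frac{9\sqrt{s^*}}{\gamma^2\rho_-}\Big)\lambda_N,\qquad \|\nabla\mathcal L(\widehat\theta^{\,\mathrm o})\|_\infty\le\tfrac12\min\{1,\beta\rho_-\}\lambda_N .$$

Then $\|\widehat\theta^{\{N\}}-\widehat\theta^{\,\mathrm o}\|_2\le2\sqrt{\bar s}\,\delta_N\lambda_N/\rho_-$.

The next lemma verifies the noise assumption in two models.

**Lemma 4.3.** Suppose $\rho_->0$. For any $\alpha<1$, Assumption 4.2 holds with $\gamma=1/2$ in each of the following cases.

1. The problem is SCIO, $\|\theta^*\|_1\le M$, and $\lambda_N\ge2M\|A-\Sigma^*\|_{\max}/\nu_*$.
2. The problem is least squares with a fixed normalized $n\times d$ design, $d\ge3$, independent $N(0,\sigma^2)$ errors, and $\lambda_N\ge12\sigma\sqrt{\log d/n}$. Here the conclusion holds with probability at least $1-2/d$.

Appendix C proves both statements. For transelliptical graphs, suppose that $\|A-\Sigma^*\|_{\max}=O(\sqrt{\log d/n})$, that $\rho_\pm$ are of constant order, and that Assumptions 4.1 and 4.3 hold. A suitable $\lambda_N\asymp M\sqrt{\log d/n}$ then gives the estimation rates in Theorem 4.11 of Zhao and Liu (2016) for every fixed $\alpha<1$.

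## 5 Counterexamples

### 5.1 Concavity above the Threshold

The main result shows that $\nu_*$ cannot be increased in (4.1).

**Theorem 5.1** (Selection of Every Irrelevant Coordinate). Fix MCP or SCAD, $\eta\in[0.9,1)$, and numbers

$$0<\mu<1<\bar\rho,\qquad \nu_*(\mu)<\nu<1,\qquad 0<\bar\delta<\nu-\nu_*(\mu).$$

There is an integer $s^*$ such that, for every sufficiently large $d$, there are an $N$ and a $d$-dimensional SCIO problem with the following properties.

1. The correlation matrices $A$ and $\Sigma^*$ have all their eigenvalues in $[\mu,\bar\rho]$.
2. We have $\|\theta^*\|_0=s^*$ and $\|z\|_\infty\le\nu\lambda_N$.
3. For any tolerances with $\delta_N\le\bar\delta$, each of APISTA, F-APISTA and PISTA terminates with
$$\widehat\theta^{\{N\}}_j\ge\beta\lambda_N\quad\text{for every }j\notin\mathcal S .$$

In particular, $\|\widehat\theta^{\{N\}}-\theta^*\|_2\ge\beta\lambda_N\sqrt{d-s^*}$.

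Appendix D contains the proof. Taking $\nu=1/8$ gives failure for MCP whenever $\alpha>64\mu$. The eigenvalue bounds hold at every order, so increasing $\bar s$ does not help.

In the construction, the irrelevant coordinates form a ring. A bounded number of weak true signals activate one site. Above the threshold, no boundary between active and inactive sites can be stationary, so the whole ring becomes active.

**Remark 5.2.** Bad local minima appear before the algorithm fails. Take the ring matrix of Appendix D with $\mu'=\mu$, put $b_j=\nu\lambda_N$ on the ring, and add one isolated, noiseless true coordinate. If $\nu>\beta\mu$, the constant ring vector with entries $\nu\lambda_N/\mu$ minimizes the ring loss and lies where the regularizer is flat. It therefore gives a strict local minimum. For MCP with $\nu=1/8$, this happens once $\alpha>8\mu$. Hence Theorem 4.1 cannot follow from a guarantee for all local minima.

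### 5.2 Sparse Eigenvalues of Too Small an Order

**Theorem 5.3** (A Linear Order Is Necessary). Let $s^*\ge2$, $0<\mu\le1/8$ and $\bar s\le s^*/(6\mu)$. There is a quadratic loss with unit diagonal, $z=0$ and $\mu\le\rho_-(\bar s)\le\rho_+(\bar s)\le2$ on which APISTA and F-APISTA diverge in their first stage. This holds for all three regularizers whenever $\delta_0,\delta_1\le1-\eta$.

Appendix E contains the proof. The construction is in the spirit of the restricted isometry counterexamples of Cai and Zhang (2014). It shows that the condition $\bar s\ge\kappa_0s^*/12$ is insufficient, even without noise.

## 6 Discussions

Theorems 4.1 and 5.1 locate the limit of any sparsity guarantee for these algorithms that uses only sparse eigenvalues and the sup-norm of the noise. They do not decide the boundary case $\|z\|_\infty=\nu_*\lambda_N$. The constant and the power of $\gamma$ in Assumption 4.1 are not optimized.

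The noise in Theorem 5.1 is deterministic and has a common sign, which (1.1) permits. We do not claim that it is typical of Kendall's tau. Lemma 4.3 shows that Gaussian regression noise is more benign, since it requires no factor $\sqrt{\alpha/\rho_-}$.

The upper bound uses the quadratic form of the loss, and it needs smaller tolerances than the value $1/4$ allowed by Zhao and Liu (2016). For $\alpha\ge\rho_-$ we obtain an iteration bound polynomial in $1/\delta_K$. We claim neither uniqueness nor a geometric rate in that range.

## A Proof of Lemma 2.1

*Proof.* The $\ell_1$ case is immediate. Otherwise, by scaling, take $\lambda=1$ and $t\ge0$. MCP with parameter $\beta'$ equals $\min_{0\le a\le1}\{at+\beta'(1-a)^2/2\}$. For each such $a$,

$$at+\tfrac12\beta'(1-a)^2+\tfrac12\mu t^2\ge\big[a+(1-a)\sqrt{\beta'\mu}\big]t\ge\nu_*(\mu)t .$$

SCAD with parameter $\beta$ dominates MCP with parameter $\beta+1$. Indeed, their difference vanishes at zero and for large $t$, and its derivative changes sign once, from positive to negative. □

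## B Proof of Theorem 4.1

Write $\mu=\rho_-\le1$, $s=s^*$, $\Delta=\theta-\theta^*$ and $\vartheta_k=(1-\gamma)\lambda_N/\lambda_k$. Extend the path to $k\le0$ by $\lambda_k=\eta^k\lambda_0$ and $\widehat\theta^{\{k\}}=0$.

Apply Assumption 4.2 to $(\lambda_N/\lambda_k)\Delta$, and apply Lemma 2.1. For sparse $\theta$ this gives

$$|z^T\Delta|\le\vartheta_k\mathcal E_{\lambda_k}(\Delta),\qquad \nu_*\lambda_k\|\Delta\|_1\le\mathcal E_{\lambda_k}(\Delta). \tag{B.1}$$

Letting $v$ tend to zero along a coordinate in Assumption 4.2 also gives $\|z\|_\infty\le(1-\gamma)\lambda_N$.

An output $\theta=\widehat\theta^{\{k\}}$ satisfies

$$A\Delta+z+p=w, \tag{B.2}$$

where $\|p\|_\infty\le\lambda_k$ and $p_j=\operatorname{sign}(\theta_j)r'_{\lambda_k}(|\theta_j|)$ for $\theta_j\ne0$. Here $\|w\|_\infty\le\delta_k\lambda_k$ for $k\ge1$, and $w=0$ for $k\le0$.

We need two lemmas.

**Lemma B.1.** Let $1\le K\le N$, and suppose that the earlier stages have ended with sparse outputs. Then every sparse $\theta$ with $\mathcal F_{\lambda_K}(\theta)\le\mathcal F_{\lambda_K}(\widehat\theta^{\{K-1\}})$ satisfies $\mathcal E_{\lambda_K}(\Delta)\le B\lambda_K^2$.

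*Proof.* **Case 1: $\beta\mu\le3$.** Define

$$\Psi_k(\theta)=\frac{\mathcal F_{\lambda_k}(\theta)-\mathcal L(\theta^*)}{\lambda_k^2}+\beta s,\qquad P_k=\Psi_k(\widehat\theta^{\{k-1\}}).$$

Since $0\le r_\lambda\le\beta\lambda^2$, we have $\mathcal R_\lambda(\theta)\ge\mathcal R_\lambda(\Delta)-\beta s\lambda^2$. Thus (B.1) gives, for sparse $\theta$,

$$(1-\vartheta_k)\mathcal E_{\lambda_k}(\Delta)\le\lambda_k^2\Psi_k(\theta). \tag{B.3}$$

It suffices to prove $P_K\le40s/(\gamma^3\mu)$.

Fix $k<K$. Put $\theta=\widehat\theta^{\{k\}}$, $\lambda=\lambda_k$ and $\tau=\eta^{-2}-1\le2.35(1-\eta)$. The algorithms never increase the objective within a stage, so $\Psi_k(\theta)\le P_k$. Concavity gives

$$\sum_j\Big[r_1\Big(\frac{\theta_j}{\eta\lambda}\Big)-r_1\Big(\frac{\theta_j}{\lambda}\Big)\Big]\le(\eta^{-1}-1)\frac{p^T\theta}{\lambda^2}\le\frac{\tau\,p^T\theta}{2\lambda^2}.$$

Consequently,

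$$P_{k+1}\le P_k+\frac{\tau Z}{2\lambda^2},\qquad Z=\Delta^TA\Delta+2z^T\Delta+p^T\theta. \tag{B.4}$$

Multiplying (B.2) by $\Delta^T$ yields

$$\Delta^TA\Delta+p^T\theta=p^T\theta^*+(w-z)^T\Delta. \tag{B.5}$$

Let $\mathcal U=\{j\in\mathcal S:|\theta_j|<\beta\lambda\}$, so that $p$ vanishes on $\mathcal S\setminus\mathcal U$. Let $\varepsilon_k=\vartheta_k+\delta_k/\nu_*$ for $k\ge1$ and $\varepsilon_k=\vartheta_k$ otherwise. By (B.1), (B.5) and $p^T\theta\ge0$, both $Z$ and $\Delta^TA\Delta$ are at most

$$Y=\lambda\sum_{j\in\mathcal U}|\theta_j^*|+\varepsilon_k\mathcal E_\lambda(\Delta).$$

Therefore

$$Z\le2Y-\Delta^TA\Delta\le\sum_{j\in\mathcal U}\Big[2\lambda|\theta_j^*|-\mu\big(|\theta_j^*|-\beta\lambda\big)_+^2\Big]+2\varepsilon_k\mathcal E_\lambda(\Delta).$$

The bracket is negative when $|\theta_j^*|>7\lambda/\mu$, because $2x<(x-3)^2$ for $x\ge7$. Combining this with (B.3) and (B.4) gives

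$$P_{k+1}\le\Big(1+\frac{\tau\varepsilon_k}{1-\vartheta_k}\Big)P_k+\tau\sum_{j\in\mathcal S}\frac{|\theta_j^*|}{\lambda_k}\,\mathbb 1\Big(\frac{|\theta_j^*|}{\lambda_k}\le\frac7\mu\Big). \tag{B.6}$$

For each $j$, the additive terms form a geometric series in $k$. Their total over all $j$ and $k$ is at most $7\tau s/[\mu(1-\eta)]\le17s/\mu$.

For the multiplicative terms, note that $\tau\vartheta_k=(1+\eta^{-1})(\vartheta_{k+1}-\vartheta_k)$. Hence

$$\sum_{k<N}\frac{\tau\vartheta_k}{1-\vartheta_k}\le3\int_0^{1-\gamma}\frac{dx}{1-x}=3\log\frac1\gamma .$$

Also $N(1-\eta)\le\log(\lambda_0/\lambda_N)$, so Assumption 4.3 gives $\sum_{k=1}^N\tau\delta_k/(\gamma\nu_*)\le0.59<\log2$. The product of the multiplicative factors in (B.6) is thus at most $2\gamma^{-3}$.

Finally, $P_k\to\beta s\le3s/\mu$ as $k\to-\infty$. Iterating (B.6) gives $P_K\le2\gamma^{-3}(3+17)s/\mu$.

**Case 2: $\beta\mu>3$.** Here $\alpha\le1/(\beta-1)\le\mu/2$, so $\mathcal F_\lambda$ is convex on every coordinate subspace of dimension at most $\bar s$. Put $G_\lambda=\mathcal F_\lambda(\theta)-\mathcal F_\lambda(\theta^*)$ and $U_\lambda=\lambda^2s/\mu$. For sparse $\theta$ and $\lambda=\lambda_k$,

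$$\lambda\|\Delta_{\mathcal S}\|_1\le\sqrt{2U_\lambda\mathcal E_\lambda(\Delta)},\qquad G_\lambda\ge\gamma\mathcal E_\lambda(\Delta)-2\lambda\|\Delta_{\mathcal S}\|_1. \tag{B.7}$$

At $\theta=\widehat\theta^{\{K-1\}}$ and $\lambda=\lambda_{K-1}$, convexity and (B.1) give $G_\lambda\le w^T\Delta\le\gamma\mathcal E_\lambda(\Delta)/4$. With (B.7), this implies

$$\mathcal E_\lambda(\Delta)\le\frac{128U_\lambda}{9\gamma^2},\qquad G_\lambda\le\frac{32U_\lambda}{9\gamma},\qquad \lambda\|\Delta_{\mathcal S}\|_1\le\frac{16U_\lambda}{3\gamma}.$$

The function $r_\lambda-r_{\lambda_K}$ is nonnegative and $\lambda$-Lipschitz. Hence $G_{\lambda_K}\le G_\lambda+\lambda\|\Delta_{\mathcal S}\|_1\le11U_{\lambda_K}/\gamma$.

The same bound on $G_{\lambda_K}$ holds for any $\theta$ as in the lemma. By (B.7), the number $y=\gamma\sqrt{\mathcal E_{\lambda_K}(\Delta)/U_{\lambda_K}}$ satisfies $y^2-2\sqrt2\,y\le11$. Thus $y^2\le26$, which proves the claim. □

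**Lemma B.2.** Let $\lambda\ge\lambda_N$, and let $\theta$ be sparse with $\mathcal E_\lambda(\Delta)\le B\lambda^2$. Then the set

$$\mathcal J(\theta)=\big\{j\notin\mathcal S:|\nabla_j\mathcal L(\theta)|+3\rho_+|\theta_j|\ge(1-\gamma/2)\lambda\big\}$$

has at most $k_0=1280\,\gamma^{-6}\kappa_0s$ elements.

*Proof.* For $j\in\mathcal J(\theta)$, either $|(A\Delta)_j|\ge\gamma\lambda/4$ or $|\theta_j|\ge\gamma\lambda/(12\rho_+)$. In both cases,

$$(A\Delta)_j^2+2\rho_+r_\lambda(\theta_j)\ge\gamma^2\lambda^2/16 .$$

Suppose that some $\mathcal J'\subseteq\mathcal J(\theta)$ has $\lfloor k_0\rfloor+1$ elements. Assumption 4.1 gives $s+k_0+1\le\bar s/2$, so $\mathcal T=\mathcal S\cup\operatorname{supp}(\theta)\cup\mathcal J'$ has at most $\bar s$ elements. Therefore $0\preceq A_{\mathcal T\mathcal T}\preceq\rho_+I$, and $\|(A\Delta)_{\mathcal T}\|_2^2\le\rho_+\Delta^TA\Delta$. Summing the last display over $\mathcal J'$ gives $|\mathcal J'|\le32\rho_+B/\gamma^2=k_0$, a contradiction. □

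*Proof of Theorem 4.1.* We induct on stages and iterations. Let $\theta=\theta^{[m]}$ be sparse, let $\lambda=\lambda_K$, and let $\theta^+$ be the result of step (I). Both lemmas apply to $\theta$.

**Part 1.** The subroutine cannot enlarge the support, so it suffices to show that $\operatorname{supp}(\theta^+)\subseteq\mathcal S\cup\mathcal J(\theta)$.

If $\theta_j^+\ne0$, then $|\nabla_j\mathcal L(\theta)|+(L+\alpha)|\theta_j|>\lambda$. This proves the inclusion for every trial value $L\le2\rho_+$. For such values, $\theta^+-\theta$ is $\bar s$-sparse. Since $h_\lambda$ is concave, the line search accepts any $L\in[\rho_+,2\rho_+]$. Hence $L$ never exceeds $2\rho_+$ in APISTA or PISTA.

For F-APISTA, $\theta_j^+\neq0$ implies that $|\nabla_j\mathcal L(\theta)|>\lambda$ or $\theta_j\ne0$. Only the second case needs attention.

- If $m=0$, the previous stopping rule gives $|\nabla_j\mathcal L(\theta)|+|\theta_j|\ge(1-\delta_{K-1})\lambda_{K-1}$.
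- If $m\ge1$, then $|\nabla_j\mathcal L|=r'_\lambda(|\theta_j|)\ge\lambda-|\theta_j|$ just after the last update of coordinate $j$. The rest of that sweep changes this gradient by at most $\rho_+\delta_0\lambda\le\gamma\lambda/2$.

In both cases $j\in\mathcal S\cup\mathcal J(\theta)$.

**Part 2.** Each coordinate subproblem is $(1-\alpha)$-strongly convex. A nonfinal sweep therefore decreases the objective by at least $(1-\alpha)\delta_0^2\lambda^2/2$. The objective is bounded below on the current support, so the subroutine terminates.

Let $v=\theta^+-\theta$. Strong convexity of $\mathcal Q_L$ gives $\mathcal F_\lambda(\theta)-\mathcal F_\lambda(\theta^+)\ge L\|v\|_2^2/2$. For each $j$, the set $\operatorname{supp}(v)\cup\{j\}$ has at most $\bar s$ elements, so Cauchy–Schwarz gives $|(Av)_j|\le\sqrt{\rho_+}\|v\|_2$. The optimality condition of step (I) now yields

$$\omega_\lambda(\theta^+)\le(\sqrt{\rho_+}+\alpha+L)\|v\|_2\le3\sqrt{L\bar L}\,\|v\|_2 .$$

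Hence

$$\mathcal F_\lambda(\theta)-\mathcal F_\lambda(\theta^+)\ge\omega_\lambda(\theta^+)^2/(18\bar L). \tag{B.8}$$

By subadditivity and (B.1), every iterate satisfies $|\mathcal F_\lambda(\theta)-\mathcal F_\lambda(\theta^*)|\le2B\lambda^2$. The total decrease in the stage is thus at most $4B\lambda^2$. Each nonfinal step decreases the objective by at least $\delta_K^2\lambda^2/(18\bar L)$, which gives the bound.

**Part 3.** Let $\bar\theta$ minimize $\mathcal F_\lambda$ over sparse vectors. By the lemmas, step (I) from $\bar\theta$ with $L=\rho_+$ produces a sparse point. That step cannot decrease the objective, so it fixes $\bar\theta$. Hence $\omega_\lambda(\bar\theta)=0$.

Between any two sparse points, $\widetilde{\mathcal L}_\lambda$ and $\mathcal F_\lambda$ are strongly convex with parameter $\tilde\rho=\rho_--\alpha$. This proves uniqueness. It also gives, for $t\in[0,1]$,

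$$\mathcal F_\lambda(\theta^+)\le\mathcal Q_L\big(\theta+t(\bar\theta-\theta);\theta\big)\le(1-t)\mathcal F_\lambda(\theta)+t\mathcal F_\lambda(\bar\theta)+\tfrac t2(Lt-\tilde\rho)\|\theta-\bar\theta\|_2^2 .$$

Take $t=\tilde\rho/L$. □

## C Proofs of Theorem 4.2 and Lemma 4.3

*Proof of Theorem 4.2.* The two error bounds follow from Theorem 4.1, from $\rho_-\|\Delta\|_2^2\le2\mathcal E_{\lambda_N}(\Delta)$, and from (B.1).

For the last claim, write $\lambda=\lambda_N$, $v=\widehat\theta^{\{N\}}-\widehat\theta^{\,\mathrm o}$ and $\nu_0=\min\{1,\beta\rho_-\}$. The signal condition and the $\ell_2$ bound give $p_{\mathcal S}=0$ in (B.2). We also have $\nabla_{\mathcal S}\mathcal L(\widehat\theta^{\,\mathrm o})=0$, and $r'_\lambda(t)+\rho_-t\ge\nu_0\lambda$ for all $t\ge0$. Therefore

$$\rho_-\|v\|_2^2\le v^TAv\le w^Tv+\sum_{j\notin\mathcal S}|v_j|\big[\tfrac12\nu_0\lambda-r'_\lambda(|v_j|)\big]\le\delta_N\lambda\sqrt{\bar s}\,\|v\|_2+\tfrac12\rho_-\|v\|_2^2 .$$

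Rearranging gives the claim. □

*Proof of Lemma 4.3.* Case 1 follows from $z=(A-\Sigma^*)\theta^*$ and (4.1).

For case 2, write $\lambda=\lambda_N$. Laurent and Massart (2000) prove that $\mathbb P(\chi_k^2>k+2\sqrt{kx}+2x)\le e^{-x}$. Take $x=2k\log d$ and a union bound over all sets of $k\ge1$ columns. With probability at least $1-2/d$, the projection of the error vector onto the span of each such set has squared norm at most $8\sigma^2k\log d$. On this event, every $u$ satisfies

$$|z^Tu|\le\tfrac14\lambda\sqrt{\|u\|_0\,u^TAu}\le\tfrac18\big(u^TAu+\lambda^2\|u\|_0\big).$$

We now use Maurey's random rounding argument. Given $v$, form $u$ by keeping the entries with $|v_j|\ge\lambda$ and rounding each other entry to $0$ or $\lambda\operatorname{sign}(v_j)$, independently and without bias. Put $a=\sum_j\lambda\min\{\lambda,|v_j|\}\le2\mathcal R_\lambda(v)$. Then $\mathbb E\,u^TAu\le v^TAv+a$ and $\lambda^2\mathbb E\|u\|_0=a$. Taking expectations gives

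$$|z^Tv|\le\tfrac18v^TAv+\tfrac12\mathcal R_\lambda(v)\le\tfrac12\mathcal E_\lambda(v).\qquad□$$

## D Proof of Theorem 5.1

*Proof.* **Step 1: Constants.** Choose $\mu'\in(\mu,1)$ and $\nu_1,\nu_2$ with

$$\nu_*(\mu')<\nu_2<\nu_1-\bar\delta,\qquad \nu_1<\nu .$$

For $t\ge0$ define

$$u(t)=\tfrac12\mu't^2+r_1(t)-\nu_2t,\qquad t_*=\nu_2/\mu',\qquad \Lambda=1/(1-\alpha).$$

Since $\beta'\mu'<\nu_2^2<1$, we have $t_*>\beta'\ge\beta$. Hence

$$u'(t_*)=0,\qquad u(t_*)=\tfrac12\big(\beta'-\nu_2^2/\mu'\big)<0 .$$

The last inequality is where the threshold enters.

Fix $\ell\ge2$ with $1+2/\ell<\bar\rho$ and $\ell>6\Lambda t_*^2/|u(t_*)|$. Put

$$f=2+4(1+4\ell^2)t_*,\qquad M_0=2(f+1)/\mu' .$$

Fix an integer $s\ge2fM_0$ with $2f/\sqrt s<\min\{\mu'-\mu,\ \bar\rho-1-2/\ell\}$, and set $s^*=s+1$. None of these constants depends on $d$.

**Step 2: The instance.** Let $q=d-s^*$. On the ring $\mathbb Z_q$, define

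$$(D\phi)_j=2\phi_j-\phi_{j-1}-\phi_{j+1},\qquad W=(I+\ell^2D)^{-1}.$$

The matrix $W$ has nonnegative entries, row sums one, and eigenvalues in $[(1+4\ell^2)^{-1},1]$. Its common diagonal entry is

$$w_0=\frac1q\sum_{k=0}^{q-1}\frac1{1+4\ell^2\sin^2(\pi k/q)} .$$

This tends to $(1+4\ell^2)^{-1/2}$ as $q\to\infty$. Take $d$ large enough that $w_0\le1/\ell$, and set

$$c=\frac{1-\mu'}{1-w_0}\le2,\qquad \rho=1+cw_0=c+\mu'\le1+\frac2\ell .$$

The *ring matrix* $\rho I-cW$ has unit diagonal and eigenvalues in $[\mu',\rho]$. Its off-diagonal entries are nonpositive and sum to $-(1-\mu')$ in each row.

The coordinates consist of a target node $o$, a set $\mathcal B$ of $s$ true neighbors, and the ring. Let $b$ be the basis vector at $o$, so that $\lambda_0=1$ and $\lambda_N=\eta^N$. Let $A$ be symmetric, with unit diagonal and with the ring matrix as its ring block. Its other nonzero entries are

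$$A_{i0}=\frac{2f}s,\qquad A_{oi}=-\frac{\lambda_N}2,\qquad A_{oj}=-\lambda_N\big(\nu_1+f\,\mathbb 1(j=0)\big)\qquad(i\in\mathcal B,\ j\in\mathbb Z_q).$$

Define $\Sigma^*$ in the same way with $\nu_1$ replaced by zero. From now on, $N$ is sufficiently large in terms of $d$ and the constants.

The coupling between $\mathcal B$ and ring site $0$ has norm $2f/\sqrt s$. The coupling to $o$ tends to zero with $\lambda_N$. Weyl's inequality therefore proves property 1.

Direct multiplication shows that $\Sigma^*\theta^*=b$ for

$$\theta_o^*=(1-s\lambda_N^2/4)^{-1},\qquad \theta_i^*=\lambda_N\theta_o^*/2\ \ (i\in\mathcal B),\qquad \theta_j^*=0\ \ (j\in\mathbb Z_q).$$

The noise $z=(A-\Sigma^*)\theta^*$ equals $-\nu_1\lambda_N\theta_o^*$ on the ring and vanishes elsewhere. Since $\nu_1<\nu$, property 2 follows.

**Step 3: An invariant box.** We claim that every iterate satisfies

$$0\le\theta_o\le2,\qquad \theta_{\mathcal B}=0,\qquad 0\le\theta_j\le M_0\lambda_N\quad(j\in\mathbb Z_q). \tag{D.1}$$

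The starting point $0$ does. For $\theta$ in this box, let $\zeta_j=b_j-\sum_{k\ne j}A_{jk}\theta_k$. Then:

- We have $1\le\zeta_o\le2$ for large $N$.
- On the ring, $0\le\zeta_j\le[(1-\mu')M_0+2(f+1)]\lambda_N=M_0\lambda_N$.
- For $i\in\mathcal B$, $|\zeta_i|=|\lambda_N\theta_o/2-2f\theta_0/s|\le\lambda_N$.

Since $\lambda_K\ge\lambda_N$, the coordinates in $\mathcal B$ stay at zero. For any other coordinate, exact coordinate minimization returns a value in $[0,\zeta_j]$. A proximal gradient step returns a value in $[0,(1-1/L)\theta_j+\zeta_j/L]$, because $L\ge1$ and $-\lambda\le h'_\lambda(\theta_j)\le0$. This proves (D.1).

The objective is bounded below because $A\succ0$. The descent estimates in part 2 of Appendix B, including (B.8), hold with $\rho_+=\Lambda_{\max}(A)$ and no sparsity restriction. Hence every subroutine call and every stage terminates.

**Step 4: The output.** Let $\theta=\widehat\theta^{\{N\}}$. On the ring, put $x_j=\theta_j/\lambda_N\ge0$ and $\phi=Wx\ge0$. The stopping rule at node $o$ gives $\theta_o\ge1-2\lambda_N$. For large $N$, the stopping rule on the ring then gives

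$$\rho x_j+r_1'(x_j)\ge c\phi_j+\nu_2+\tfrac12f\,\mathbb 1(j=0). \tag{D.2}$$

In particular $x_0\ge(f/2-1)/2=(1+4\ell^2)t_*$. Therefore $\phi_0\ge w_0x_0\ge t_*$.

For $y\ge0$ define

$$V(y)=\min_{t\ge0}\Big\{\tfrac12(y-t)^2+u(t)/c\Big\}.$$

The derivative in $t$ of the expression in braces is $[\rho t+r_1'(t)-cy-\nu_2]/c$, which is strictly increasing. The unique minimizer $T(y)$ is therefore nondecreasing, with Lipschitz constant at most $c/(\rho-\alpha)\le\Lambda$. Also $T(t_*)=t_*$, and $V'(y)=y-T(y)$ is $\Lambda$-Lipschitz.

By (D.2), $x_j\ge T(\phi_j)$. Since $x=\phi+\ell^2D\phi$, we obtain

$$\ell^2(\phi_{j+1}-2\phi_j+\phi_{j-1})\le V'(\phi_j). \tag{D.3}$$

We also need the implication

$$0\le y<t_*\ \text{ and }\ V'(y)\ge0\quad\Longrightarrow\quad V(y)\ge0. \tag{D.4}$$

To prove it, put $t=T(y)$. If $t=0$, then $V(y)=y^2/2$. Otherwise $u'(t)=c(y-t)\ge0$ and $t\le y<t_*$. Since $u'<0$ on $[\beta,t_*)$, we have $t<\beta$. On $[0,\beta]$ the function $u'$ is concave, and $u'(0)=1-\nu_2>0$. So $u'\ge0$ on $[0,t]$, which gives $u(t)\ge0$ and $V(y)\ge0$.

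**Step 5: No stationary front exists.** Suppose that $\phi_j<t_*$ somewhere. Since $\phi_0\ge t_*$, there is a place where $\phi$ crosses $t_*$ upward. Walk backward from it for as long as the values strictly decrease. This gives consecutive values of $\phi$ with

$$y_{-1}\ge y_0<y_1<\dots<y_{n-1}<t_*\le y_n .$$

By (D.3), $V'(y_0)\ge0$. By (D.4), $V(y_0)\ge0$.

Put $g_i=y_{i+1}-y_i>0$ for $0\le i<n$, and put $g_{-1}=0$. Then (D.3) gives $\ell^2(g_i-g_{i-1})\le V'(y_i)$ for $0\le i<n$. Multiply by $g_i$, use $2g_i(g_i-g_{i-1})\ge g_i^2-g_{i-1}^2$, and sum. For $k<n$ this yields

$$\tfrac12\ell^2g_k^2\le\sum_{i=0}^kV'(y_i)g_i. \tag{D.5}$$

Since $V'(y_i)\le y_i<t_*$, the right side is at most $t_*(t_*+g_k)$. As $\ell\ge2$, it follows that $g_k\le2t_*/\ell$. In particular $\sum_ig_i\le y_n\le2t_*$.

Now take $k=n-1$ in (D.5) and use the Lipschitz bound on $V'$:

$$0\le V(y_n)-V(y_0)+\frac\Lambda2\sum_ig_i^2\le V(y_n)+\frac{2\Lambda t_*^2}\ell .$$

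Choosing $t=t_*$ in the definition of $V$ gives $V(y_n)\le2t_*^2/\ell^2+u(t_*)/2$. Therefore $0\le3\Lambda t_*^2/\ell+u(t_*)/2$, which contradicts the choice of $\ell$.

Thus $\phi_j\ge t_*$ for all $j$. It follows that $x_j\ge T(\phi_j)\ge t_*>\beta$ on the whole ring, which proves property 3. □

## E Proof of Theorem 5.3

*Proof.* Write $s=s^*$ and $g=2\mu/\eta$. Take $s$ true coordinates and $k$ irrelevant ones, with $k$ large. Let $A$ have unit diagonal and the following off-diagonal entries:

- $-(1-2\mu)/(s-1)$ within $\mathcal S$;
- $-1/(k-1)$ within $\mathcal S^c$;
- $g/s$ between $\mathcal S$ and $\mathcal S^c$.

Let $\theta^*$ be the indicator vector of $\mathcal S$, and let $b=A\theta^*$. Then $z=0$, and $b$ equals $2\mu$ on $\mathcal S$ and $g$ elsewhere. Hence $\lambda_0=g$ and $\lambda_1=2\mu$.

Consider the principal submatrix on $\mathcal S$ together with any $\bar s$ irrelevant coordinates. On vectors that sum to zero within each block, its eigenvalues lie in $[1,2]$. The other two eigenvalues are those of

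$$\begin{pmatrix}2\mu&g\sqrt{\bar s/s}\\ g\sqrt{\bar s/s}&1-(\bar s-1)/(k-1)\end{pmatrix}.$$

We have $g^2\bar s/s\le0.83\mu<\mu(1-\mu)$. For large $k$, both eigenvalues therefore exceed $\mu$, and their sum is at most $2$. This proves the sparse eigenvalue bounds.

The first proximal gradient step produces a vector that is zero on $\mathcal S$ and a positive constant on $\mathcal S^c$. The loss gradient on $\mathcal S^c$ is still $-g$. So $\omega_{\lambda_1}\ge g-\lambda_1>\delta_1\lambda_1$, and the subroutine starts on $\mathcal S^c$.

Suppose that the smallest entry on $\mathcal S^c$ is $a$ before a sweep. Each update in that sweep minimizes $\frac12(t-\zeta)^2+r_{\lambda_1}(t)$ with $\zeta\ge g+a$, and so returns a value of at least $a+g-\lambda_1$. The smallest entry thus increases by at least $g-\lambda_1>\delta_0\lambda_1$ in every sweep. The subroutine never stops, and its iterates are unbounded. □
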